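# A sharp threshold for separately updated penalty parameters in interior-point methods for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact $\ell_1$ penalties allow an interior-point method to start from an infeasible point. When each constraint has its own penalty parameter, a natural rule multiplies that parameter by $\sigma>1$ whenever the associated multiplier exceeds a fraction $\theta$ of it. We ask for which $\theta$ and $\sigma$ the parameters remain bounded. Throughout, the rule is applied at strictly feasible primal–dual points of the relaxed problems, with bounded duality gap.

If the linear program and its dual are strictly feasible, every choice works. If only an optimal solution is assumed, and the rule is applied on the central path, the parameters remain bounded on all problems if and only if $\theta\ge\sigma/(\sigma+1)$. Above this threshold, the guarantee extends to a neighbourhood of the path whose radius does not depend on the dimension. The pair $\theta=0.9$, $\sigma=10$ lies below the threshold. With one parameter shared by $n\ge2$ constraints, the threshold on the central path is $n/(n+1)$. In wide neighbourhoods, no $\theta$ independent of $n$ is safe.

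**Keywords:** exact penalty functions; penalty parameter updates; infeasible initial points; interior-point methods; linear programming

**AMS Subject Classification:** 90C51; 90C05; 65K05

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and take the linear program (LP)

$$\min c^Tx\quad\text{s.t. } Ax=b,\ x\ge0 \tag{P}$$

together with its dual

$$\max b^Ty\quad\text{s.t. } A^Ty\le c. \tag{D}$$

A method that needs a feasible point of (D) can be applied instead to

$$\max b^Ty-\rho^Tz\quad\text{s.t. } A^Ty-z\le c,\ z\ge0, \tag{$\mathrm D_\rho$}$$

where $\rho>0$ is a vector of penalty parameters. On the primal side, this adds the bounds $x\le\rho$ to (P). The relaxation is exact once $\rho$ exceeds an optimal $x$. Since no such point is known in advance, $\rho$ has to be adjusted, and one must show that the adjustments stop.

For constraint-reduced methods, He and Tits [3] use a single scalar parameter. They prove that it is increased finitely many times when (P) and (D) are strictly feasible. Laiu and Tits [6] extend this approach to convex quadratic programs, again under strict feasibility. Related adjustments of one or two scalar constants appear in [2,5]. Benson and Shanno [1] instead give each constraint its own parameter, relax both (P) and (D), and use tests of the form

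$$\text{if } x^i>\theta\rho^i,\ \text{ replace } \rho^i \text{ by } \sigma\rho^i. \tag{1}$$

He and Tits mention this scheme as an alternative to theirs, but report that they could not establish boundedness of its parameters.

The constants $\theta\in(0,1)$ and $\sigma>1$ in (1) look like tuning constants. We ask whether boundedness depends on them, a question that does not seem to have been raised. The tests are assumed to be made at strictly feasible primal–dual points of the relaxed problems, with bounded duality gap.

As a first step, we show that under the strict feasibility assumed in [3], all values of $\theta$ and $\sigma$ work. Second, as the main result, we assume only that an optimal solution exists. For tests made on the central path, the parameters are bounded on every such LP exactly when

$$\theta\ge\frac{\sigma}{\sigma+1}. \tag{2}$$

When the inequality is strict, a fixed amount of inexact centring is tolerated, whatever the dimension. The values $\theta=0.9$ and $\sigma=10$ narrowly violate (2),¹ and we exhibit LPs with 220 constraints on which they make $\rho$ diverge. Finally, we show that a dimension-free guarantee requires both separate parameters and good centring. It is lost with a shared parameter, and it is lost in every wide neighbourhood.

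Section 2 states the scheme and treats the strictly feasible case. Section 3 proves boundedness without strict feasibility and considers a shared parameter. Section 4 contains the examples that establish sharpness, and Section 5 concludes.

Superscripts denote components, the subscript $k$ counts iterations, and $e$ is the vector of ones. Products, quotients and inequalities of vectors are componentwise. The symbols $O(\cdot)$ and $o(1)$ refer to $k\to\infty$ along a fixed run, unless stated otherwise. For $p\in(0,1)$, we put

$$g(p):=\frac p{1-p},\qquad \delta(p):=\log\frac{1-p/\sigma}{\sigma(1-p)}.$$

Both functions are increasing, and (2) is equivalent to $\delta(\theta)\ge0$.

## 2. A framework for separately updated penalty parameters

Following [1], we relax both problems. Given $\rho,\pi>0$ in $\mathbb R^n$, the *two-sided* relaxation is the primal–dual pair

$$\min c^Tx+\pi^Tv\quad\text{s.t. } Ax=b,\ -v\le x\le\rho,\ v\ge0,$$

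$$\max b^Ty-\rho^Tz\quad\text{s.t. } 0\le q\le\pi,\ z\ge0,\qquad q:=c-A^Ty+z.$$

The *one-sided* relaxation, whose dual is $(\mathrm D_\rho)$, is obtained by setting $v=0$ and deleting everything that involves $\pi$. The results apply to both relaxations unless one is specified.

Given a strictly feasible primal–dual point and $\mu>0$, define the *weights* $w:=[\alpha;\beta;\hat\beta]$ by

$$(x+v)q=\mu\alpha,\qquad(\rho-x)z=\mu\beta,\qquad(\pi-q)v=\mu\hat\beta. \tag{3}$$

The duality gap is $\gamma:=\mu e^Tw$. The point lies on the central path when $w=e$. We measure its distance from the path by the usual logarithmic proximity function [7],

$$\Psi(w):=\sum_j\,(w^j-1-\log w^j).$$

**Iteration SPU (separate penalty updates)**

*Parameters:* $\theta\in(0,1)$ and $\sigma>1$.

*Data:* $\rho>0$ and $\pi>0$.

*Step 1.* Choose $\mu>0$ and a strictly feasible primal–dual point of the relaxation.

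*Step 2.* For every $i$:

(i) if $x^i>\theta\rho^i$, multiply $\rho^i$ by $\sigma$;

(ii) if $q^i>\theta\pi^i$, multiply $\pi^i$ by $\sigma$.

A test whose inequality holds is said to *fire*. How the point in Step 1 is computed is immaterial.

The two-sided relaxation is strictly feasible as soon as $\rho>\hat x$ for some solution of $A\hat x=b$, and $\pi>c-A^T\hat y$ for some $\hat y$. For the one-sided relaxation, $\hat x>0$ is needed as well. Increasing the parameters preserves strict feasibility, so the central path exists at every iteration [8].

We make two standing assumptions:

- (P)–(D) has an optimal solution $(x_*,y_*)$. We write $s_*:=c-A^Ty_*$ and $f_*:=c^Tx_*$.
- The gaps satisfy $\gamma_k\le\bar\gamma$ for some $\bar\gamma<\infty$.

A run is *central* if $w_k=e$ for all $k$. It is *$\Gamma$-wide* if $e/\Gamma\le w_k\le\Gamma e$ for all $k$. A run with $\Psi(w_k)$ bounded is $\Gamma$-wide for some $\Gamma$.

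Our first result holds whether or not the parameters are bounded.

**Proposition 2.1.** *The quantities $z_k$, $v_k$, $c^Tx_k-f_*$, $f_*-b^Ty_k$ and $x_*^Tq_k$ are all $O(\gamma_k)$. If the parameters are bounded and $\gamma_k\to0$, then $\{(x_k,y_k)\}$ is bounded and each of its limit points solves* (P)–(D).

*Proof.* Let $s:=q-z=c-A^Ty$. Then $(x-x_*)^T(s-s_*)=0$ and $x_*^Ts_*=0$, while (3) gives $\gamma=x^Ts+\rho^Tz+\pi^Tv$. Combining these relations yields

$$(x+v)^Ts_*+x_*^Tq+(\rho-x_*)^Tz+(\pi-s_*)^Tv=\gamma. \tag{4}$$

Each parameter is eventually constant or tends to infinity. If $\rho^i$ is eventually constant, its test eventually stops firing, and then $z^i\le\gamma/((1-\theta)\rho_0^i)$. In the same way, $v^i=O(\gamma)$ if $\pi^i$ is eventually constant.

Move the corresponding terms of (4) to the right-hand side. For large $k$, the remaining terms are nonnegative, and the remaining $z^i$ and $v^i$ have coefficients at least 1. Hence $z$, $v$, $(x+v)^Ts_*$ and $x_*^Tq$ are $O(\gamma)$. The first claim now follows from $c^Tx-f_*=x^Ts_*$ and $f_*-b^Ty=x_*^T(q-z)$.

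Suppose the parameters are bounded. Then $x_k$ is bounded, and so is $q_k$ in the two-sided case. In the one-sided case, $x_0>0$ and $x_0^Tq_k=c^Tx_0-b^Ty_k+x_0^Tz_k=O(1)$, so $q_k$ is again bounded. Since $A$ has full row rank, $y_k$ is bounded. Optimality of the limit points follows from the first claim. ■

To treat the two families of tests together, we let $(r,t,\xi,\lambda)$ stand for either

$$(\rho,\ x,\ x+v,\ \beta)\qquad\text{or}\qquad(\pi,\ q,\ q,\ \hat\beta),$$

and call this choice a *side*. On either side, test $i$ fires when $t^i>\theta r^i$.

The next lemma shows that diverging parameters force the iterates to follow a fixed cone. Its proof uses Hoffman's bound [4]: for any matrix $B$ there is a constant $H$ such that every point $u$ is within $H\|\max\{Bu,0\}\|$ of the cone $\{d:Bd\le0\}$.

**Lemma 2.2.** *Suppose that $\{r_k\}$ is unbounded on one side. Then there are a nonempty index set $I$, a subspace $\mathcal V\subseteq\mathbb R^I$ containing a positive vector, and vectors $d_k\in\mathcal V$, with the following properties.*

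(i) *$r_k^i\to\infty$ for $i\in I$. Tests of this side fire infinitely often, and for large $k$ only tests with index in $I$ fire.*

(ii) *For $i\in I$, $t_k^i-d_k^i=O(1)$ and $\xi_k^i-d_k^i=O(1)$.*

(iii) *For every $k$ and every $d\in\mathcal V$,*

$$\sum_{i\in I}\Big(\frac{\alpha_k^i}{\xi_k^i}-\frac{\lambda_k^i}{r_k^i-t_k^i}\Big)d^i=0. \tag{5}$$

*Proof.* Let $U:=\{i:r_k^i\to\infty\}$. Define a subspace $\mathcal L$ by

$$\mathcal L:=\{d:Ad=0,\ c^Td=0\}\qquad\text{or}\qquad\mathcal L:=\{A^T\eta:\ b^T\eta=0\},$$

for the first and second side, respectively. Let $\mathcal K$ be the cone of nonnegative vectors in $\mathcal L$ that vanish outside $U$.

By Proposition 2.1, $t_k$ violates the linear constraints defining $\mathcal K$ by $O(1)$. On the second side, note that $\mathcal L$ is the part of the range of $A^T$ orthogonal to $x_*$. Hoffman's bound therefore gives $d_k\in\mathcal K$ with $t_k-d_k=O(1)$. Since $v_k=O(1)$, also $\xi_k-d_k=O(1)$.

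Let $I\subseteq U$ be the union of the supports of the vectors in $\mathcal K$. Let $\mathcal V$ consist of the vectors in $\mathcal L$ supported in $I$. A finite sum of vectors in $\mathcal K$ is positive on $I$. Outside $I$, $t_k^i$ is bounded, so an index in $U\setminus I$ cannot fire for large $k$. Neither can an index outside $U$. Since $\{r_k\}$ is unbounded, tests fire infinitely often, and so $I\ne\emptyset$. This proves (i) and (ii).

For $d\in\mathcal L$, we have $(q-z)^Td=0$ on the first side and $((x+v)-v)^Td=0$ on the second. Substituting (3) gives (5). ■

**Proposition 2.3.** *If* (D) *is strictly feasible, then $\{\rho_k\}$ is bounded. If* (P) *is strictly feasible, then $\{\pi_k\}$ is bounded. Both statements hold for all $\theta$ and $\sigma$.*

*Proof.* On the first side, $\mathcal L$ is orthogonal to $c-A^Ty$ for every $y$. On the second, it is orthogonal to every solution of $Ax=b$. Strict feasibility thus provides a positive vector orthogonal to $\mathcal L$, which forces $\mathcal K=\{0\}$. This contradicts $I\neq\emptyset$ in Lemma 2.2. ■

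## 3. Boundedness without strict feasibility

### 3.1 Basic ideas

Without strict feasibility, $\mathcal K$ may contain a ray. The objective is constant along that ray, so the barrier pushes the multipliers towards their upper bounds. Tests can then fire even though the relaxation is already exact. Each increase makes room for a further push, and the question is whether this feedback dies out.

With $I$ and $\mathcal V$ as in Lemma 2.2, define

$$\phi(d,r):=\sum_{i\in I}\log\Big[\frac{d^i}{r^i}\Big(1-\frac{d^i}{r^i}\Big)\Big],\qquad F(r):=\sup\{\phi(d,r):d\in\mathcal V,\ 0<d<r\}.$$

This is the logarithmic barrier with each variable measured in units of its own bound. We have $-\infty<F(r)\le0$ for every $r>0$.

Multiplying $r^i$ by $\sigma$ replaces the ratio $p=d^i/r^i$ by $p/\sigma$, and changes $\phi$ by exactly $\delta(p)$. The change is nonnegative when $p/\sigma\ge1-p$, that is, when the update leaves the variable at least as well centred in its box as before. At $p=\theta$, this condition is (2). We will show that each firing iteration then raises $F$ by a fixed amount.

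### 3.2 Analysis

In the next two lemmas, the run is $\Gamma$-wide and $\{r_k\}$ is unbounded. All vectors are restricted to $I$, and we put $p_k:=d_k/r_k$ and $T_k:=\min_ir_k^i$.

**Lemma 3.1.** *There is $c_0>0$ such that, for large $k$,*

$$\xi_k\ge c_0T_ke,\qquad r_k-t_k\ge c_0r_k. \tag{6}$$

*Consequently $0<p_k<e$ for large $k$, and*

$$\frac{d_k}{\xi_k}\to e,\qquad\frac{r_k-d_k}{r_k-t_k}\to e,\qquad\sum_{i\in I}\lambda_k^i\,g(p_k^i)=\sum_{i\in I}\alpha_k^i+o(1). \tag{7}$$

*Proof.* Fix $\bar d\in\mathcal V$ with $0<\bar d\le e/4$, and let $d:=d_k-T_k\bar d$. By Lemma 2.2(ii) and $T_k\to\infty$, for large $k$ we have

$$d\le\xi_k-\tfrac12T_k\bar d,\qquad -d\le(r_k-t_k)-\tfrac12r_k.$$

Inserting $d$ in (5) gives

$$\sum_i\frac{\alpha_k^iT_k\bar d^i}{2\xi_k^i}+\sum_i\frac{\lambda_k^ir_k^i}{2(r_k^i-t_k^i)}\le\sum_i(\alpha_k^i+\lambda_k^i)\le2n\Gamma.$$

All terms on the left are positive and all weights are at least $1/\Gamma$, so (6) follows.

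The errors in Lemma 2.2(ii) are therefore negligible relative to both $\xi_k$ and $r_k-t_k$. This proves the two limits in (7), and shows that $g(p_k^i)$ is bounded. The last relation in (7) follows from (5) with $d=d_k$. ■

Next, we show that $d_k$ nearly attains the supremum that defines $F(r_k)$.

**Lemma 3.2.** $F(r_k)\le\phi(d_k,r_k)+\Psi(w_k)+o(1)$.

*Proof.* Let $d\in\mathcal V$ satisfy $0<d<r_k$. By (7),

$$\phi(d,r_k)-\phi(d_k,r_k)=\sum_i\Big(\log\frac{d^i}{\xi_k^i}+\log\frac{r_k^i-d^i}{r_k^i-t_k^i}\Big)+o(1),$$

where the error does not depend on $d$. Apply the inequality $\log u\le au-1-\log a$, with $a=\alpha_k^i$ in the first logarithm and $a=\lambda_k^i$ in the second. The sum is then at most

$$\sum_i\Big(\frac{\alpha_k^id^i}{\xi_k^i}+\frac{\lambda_k^i(r_k^i-d^i)}{r_k^i-t_k^i}\Big)-\sum_i(2+\log\alpha_k^i+\log\lambda_k^i).$$

By (5), the first of these sums is independent of $d$. Evaluated at $d=d_k$, it equals $\sum_i(\alpha_k^i+\lambda_k^i)+o(1)$. Up to $o(1)$, what remains is a sum of some of the nonnegative terms of $\Psi(w_k)$. ■

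We can now prove the main positive result.

**Theorem 3.3.** *Under the standing assumptions, Iteration SPU increases the penalty parameters only finitely many times in each of the following cases:*

(a) $\limsup_k\Psi(w_k)<\delta(\theta)$;

(b) *the run is central and $\theta\ge\sigma/(\sigma+1)$;*

(c) *the run is $\Gamma$-wide and $g(\theta)>\Gamma^2n$.*

*Proof.* In each case the run is $\Gamma$-wide for some $\Gamma$. Suppose $\{r_k\}$ is unbounded on one side, and restrict attention to the infinitely many iterations at which a test of that side fires. At the other iterations, $r$ and hence $F(r)$ do not change. By Lemma 2.2, a firing index has $p_k^i\ge\theta-o(1)$, and every other index in $I$ has $p_k^i\le\theta+o(1)$.

In case (c), (7) gives $g(p_k^i)\le\Gamma^2n+o(1)$ for every $i\in I$. This contradicts $g(\theta)>\Gamma^2n$.

In cases (a) and (b), $\delta(\theta)\ge0$. Each firing index changes $\phi$ by $\delta(p_k^i)\ge\delta(\theta)-o(1)$, and at least one index fires. Lemma 3.2 therefore yields

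$$\phi(d_k,r_{k+1})\ge F(r_k)+\delta(\theta)-\Psi(w_k)-o(1). \tag{8}$$

In case (a), $F$ thus increases by a fixed positive amount at every late firing iteration. This contradicts $F\le0$.

In case (b), $\delta(\theta)$ may vanish, so we obtain a further gain by rescaling $d_k$. Let $p_+:=d_k/r_{k+1}$. Its components are at most $\max\{\theta,1/\sigma\}+o(1)$, so $g(p_+^i)\le G$ for some constant $G\ge1$ and all large $k$. By (7), $\sum_ig(p_k^i)=|I|+o(1)$. Since $g(p)-g(p/\sigma)$ is positive and increasing,

$$|I|-\sum_ig(p_+^i)\ge\eta-o(1),\qquad\eta:=g(\theta)-g(\theta/\sigma)>0.$$

Let $0<\tau\le1/(2G)$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get

$$\begin{aligned}
\phi((1+\tau)d_k,r_{k+1})-\phi(d_k,r_{k+1})&=\sum_i\big[\log(1+\tau)+\log(1-\tau g(p_+^i))\big]\\
&\ge\tau\eta-n(1+G^2)\tau^2-o(1).
\end{aligned}$$

Fix $\tau$ so small that $\tau\eta>n(1+G^2)\tau^2$. Together with (8) and $\Psi(w_k)=0$, this again makes $F$ increase by a fixed positive amount infinitely often, a contradiction. ■

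Condition (a) does not involve $m$, $n$ or the data. Expanding the logarithm shows that $\|w-e\|_2\le\epsilon<1$ implies $\Psi(w)\le-\epsilon-\log(1-\epsilon)$, which is below $0.2$ for $\epsilon=1/2$. The pairs $(\theta,\sigma)=(0.95,10)$ and $(0.9,5)$ both have $\delta(\theta)>0.49$. They are therefore safe throughout the neighbourhood $\|w-e\|_2\le1/2$.

### 3.3 A single-parameter version

In the relaxation used in [3], $\rho$ is a multiple of $e$. The analogue of (1) then multiplies all of $\rho$ by $\sigma$ whenever some test fires. The proofs of Proposition 2.1 and Lemmas 2.2 and 3.1 apply unchanged to this version, but the threshold is different.

**Proposition 3.4.** *Let $n\ge2$, and consider the one-sided relaxation with a single parameter. This parameter is bounded in every central run, on every solvable LP with $n$ constraints, if and only if $\theta\ge n/(n+1)$.*

*Proof.* Let $\theta\ge n/(n+1)$, that is, $g(\theta)\ge n$, and suppose the parameter is unbounded. At firing iterations, some $i\in I$ has $g(p_k^i)\ge n-o(1)$. By (7), $\sum_{j\in I}g(p_k^j)=|I|+o(1)$. Hence $|I|=n$, and $p_k^j\to0$ for the other indices along these iterations. But all components of $r_k$ equal $T_k$, so (6) and (7) bound every $p_k^j$ away from zero. This is a contradiction.

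Conversely, let $g(\theta)<n$. Choose $\epsilon\in(0,1)$ with $g(\theta)+(n-1)g(\epsilon)<n$. Let $b=0$, $c=0$, and let $\ker A$ be spanned by $(1,\epsilon,\dots,\epsilon)$. At a central point, $(q-z)^Tx=0$, which reads $\sum_ig(x^i/\rho^i)=n$. If $x^1\le\theta\rho^1$, this sum would be less than $n$. So the first test fires at every iteration. ■

Separate parameters are thus the safer choice for this test. A constraint that is pressed against its bound can be given more room without raising all the other bounds as well.

## 4. Sharpness

### 4.1 Below the threshold

The worst case for the rule occurs when the ratios $x^i/\rho^i$ are evenly spread on a logarithmic scale. Whenever one bound is moved away, the next one takes its place.

**Theorem 4.1.** *Let $\theta<\sigma/(\sigma+1)$. Let $n\ge2$ and $\epsilon\ge0$ satisfy*

$$\frac{\delta(\theta)}{\log\sigma}+\frac{g(\theta)}n+(1+g(\theta))\epsilon<0. \tag{9}$$

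*Let $\ker A$ be spanned by the vector $d$ with $d^i=\sigma^{-(i-1)/n}$. Let $b$ be arbitrary, and let $c^Td=0$. Then* (P) *is strictly feasible and* (P)–(D) *has an optimal solution.*

*Moreover, given $\bar\gamma$ and $\pi_0$, the following holds for all sufficiently large $R$. In every run with $\rho_0=Re$ and $\|w_k-e\|_1\le\epsilon n$ for all $k$, some component of $\rho$ is increased at every iteration, and all components of $\rho_k$ and $x_k$ tend to infinity.*

*Proof.* Adding a large multiple of $d$ to a solution of $Ax=b$ gives a feasible $x_*>0$. Since $c^Td=0$, there is $y_*$ with $A^Ty_*=c$. The pair $(x_*,y_*)$ is optimal, with $s_*=0$. Take $R\ge\max_ix_*^i$. Then (4) gives $\pi^Tv\le\bar\gamma$, so $v$ is bounded independently of $R$.

Every iterate has the form $x=x_*+\tau d$. Put $\ell^i:=\rho^i/d^i$. We prove by induction that, in increasing order, the numbers $\ell^i$ are

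$$T,\ T\sigma^{1/n},\ \dots,\ T\sigma^{(n-1)/n} \tag{10}$$

for some $T\ge R$. This holds initially, with $T=R$.

Test $i$ fires exactly when $\tau>\theta\ell^i-x_*^i/d^i$. For large $R$, these thresholds are in the same order as the $\ell^i$. The firing indices are therefore those of the $j$ smallest $\ell^i$, for some $j\in\{0,\dots,n\}$. Multiplying these by $\sigma$ reproduces (10), with $T\sigma^{j/n}$ in place of $T$.

It remains to exclude $j=0$, in which case $\tau\le\theta T$. In the rest of the proof, $O(1)$ and $o(1)$ refer to $T\to\infty$, uniformly over the runs considered. From $(q-z)^Td=0$ and (3),

$$\sum_i\frac{\alpha^i}{\tau+(x_*^i+v^i)/d^i}=\sum_i\frac{\beta^i}{\ell^i-\tau-x_*^i/d^i}.$$

The denominators on the left are positive and at most $\theta T+O(1)$. Those on the right are at least $\ell^i-\theta T-O(1)$. Multiplying by $\theta T/n$ and using $\|w-e\|_1\le\epsilon n$ gives

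$$1-\epsilon\le\frac1n\sum_{l=0}^{n-1}g(\theta\sigma^{-l/n})+\epsilon g(\theta)+o(1). \tag{11}$$

The summand decreases with $l$, so the average is at most

$$\frac{g(\theta)}n+\int_0^1g(\theta\sigma^{-u})\,du=\frac{g(\theta)}n+\frac1{\log\sigma}\log\frac{1-\theta/\sigma}{1-\theta}=\frac{g(\theta)}n+1+\frac{\delta(\theta)}{\log\sigma}.$$

For large $R$, (11) therefore contradicts (9).

Hence $T$ grows by a factor of at least $\sigma^{1/n}$ at each iteration, and all components of $\rho_k$ tend to infinity. Since some test always fires, $\tau\ge\theta T-O(1)$, so all components of $x_k$ do as well. ■

Because $\delta(\theta)<0$ below the threshold, (9) holds for all large $n$ and small $\epsilon$. In particular, Theorem 4.1 applies, for large $n$, to any neighbourhood $\|w-e\|_2\le\text{constant}$. Combining it with Theorem 3.3(b) gives the characterization announced in (2).

**Corollary 4.2.** *The parameters are bounded in every central run of Iteration SPU with bounded gaps, on every LP that has an optimal solution, if and only if $\theta\ge\sigma/(\sigma+1)$.*

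For $\theta=0.9$ and $\sigma=10$, we have $g(\theta)=9$ and $\delta(\theta)/\log\sigma=\log_{10}0.91<-0.04095$. So (9) holds with $\epsilon=0$ for every $n\ge220$. By contrast, with $\theta=0.9$, every $\sigma\le9$ is safe on the central path.

The example can be appended to any LP as an independent block, since central runs decouple across blocks. Its divergence may be slow, and by Proposition 2.1 the residuals still vanish if $\gamma_k\to0$. However, the multipliers diverge, and a method that waits for a centred point at which no test fires before reducing $\mu$ never reduces it.

### 4.2 Wide neighbourhoods

Theorem 3.3(a) bounds the total deviation of the weights from 1. Theorem 3.3(c) bounds each weight separately, but requires $\theta$ to depend on $n$. Some such dependence is unavoidable.

**Theorem 4.3.** *For all $\theta\in(0,1)$, $\sigma>1$ and $\Gamma>1$, there are a solvable LP and a $\Gamma$-wide run on its one-sided relaxation, with $\gamma_k\to0$, in which all components of $\rho_k$ tend to infinity.*

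*Proof.* Theorem 4.1 covers $\theta\le1/2$, so assume $\theta>1/2$. Fix $\theta'\in(\theta,1)$, and put $g_0:=1/(1-\theta')-1/\theta'>0$.

Let $L$ be a power of 2, let $H$ be an $L\times L$ Hadamard matrix, and let $K:=L^2$. Number the entries $(a,a')$ of $H$ row by row as $s=1,\dots,K$. For $\omega=(\zeta,\zeta')\in\{\pm1\}^L\times\{\pm1\}^L$, define

$$f_s(\omega):=H_{aa'}\,\zeta^a\zeta'^{a'}.$$

Under averaging over $\omega$, these functions have mean zero and are orthonormal.

We use the familiar discrepancy estimate for Hadamard matrices, known as Lindsey's lemma. Since $\|H\|_2=\sqrt L$, the sum of $f_s(\omega)$ over any set of complete rows is at most $L^{3/2}$ in absolute value. An incomplete row contributes at most $L$. So the sum over any interval of indices $s$ is at most $4L^{3/2}$ in absolute value.

The LP has one constraint for each pair $(j,\omega)$, with $1\le j\le K$. Those with the same $j$ form block $j$. At stage $s\in\{1,\dots,K\}$, let the parameter vector $\rho_s$ equal $\sigma$ on the blocks $j<s$ and 1 on the others. Put

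$$\bar x_s^j:=\begin{cases}\sigma/2,&j<s,\\ \theta',&j=s,\\ 1/2,&j>s,\end{cases}\qquad x_s(j,\omega):=\bar x_s^j\,(1+\epsilon f_s(\omega)).$$

For small $\epsilon>0$, we have $0<x_s<\rho_s$, and exactly the tests of block $s$ fire. Choose $A$ with $\ker A=\operatorname{span}\{x_1,\dots,x_K\}$, and let $b=0$ and $c=0$.

We now construct the dual points. Let $S_s:=\sum_j\bar x_s^j$, which increases with $s$ and is at least $K/2$. For $l=1,\dots,K$, define

$$h_l(j,\omega):=-g_0\mathbf 1_{j=l}+\sum_s\kappa_{ls}f_s(\omega),\qquad\kappa_{ls}:=\frac{g_0\bar x_s^l}{\epsilon S_s}.$$

By orthonormality,

$$4^{-L}h_l^Tx_s=-g_0\bar x_s^l+\epsilon S_s\kappa_{ls}=0$$

for all $l$ and $s$. Hence $h_l$ lies in the range of $A^T$.

On each of the three ranges $s<l$, $s=l$ and $s>l$, the coefficients $\kappa_{ls}$ are positive, nonincreasing in $s$, and at most $2g_0\sigma/(\epsilon K)$. Summation by parts gives

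$$\Big|\sum_s\kappa_{ls}f_s(\omega)\Big|\le\frac{24g_0\sigma}{\epsilon\sqrt L}. \tag{12}$$

At stage $s$, take

$$x=x_s,\qquad z=\frac{\mu e}{\rho_s-x_s},\qquad q=z+\mu h_s.$$

Then $q=z-A^Ty$ for some $y$, and the weights are

$$\beta=e,\qquad\alpha=x_s\Big(h_s+\frac e{\rho_s-x_s}\Big).$$

If the terms $\epsilon f_s$ and the sum in (12) are dropped, then $\alpha=e$, by the choice of $g_0$. Choosing first $\epsilon$ small and then $L$ large therefore gives $e/\Gamma\le\alpha\le\Gamma e$ at all stages. In particular, $q>0$.

After $K$ stages, $\rho=\sigma e$. The cycle can then be repeated with the same weights, with $x_s$ multiplied by $\sigma$ and $h_s$ divided by $\sigma$. The values of $\mu$ are arbitrary, and we let them tend to zero. ■

## 5. Conclusions

We have determined when a ratio test with one penalty parameter per constraint stops firing, for tests made at strictly feasible points of the relaxed problems with bounded gap. Under strict feasibility of (P)–(D), the constants in the test do not matter. Without it, the exact condition on the central path is $\theta\ge\sigma/(\sigma+1)$, and strict inequality leaves a dimension-free tolerance for inexact centring. A shared parameter, or a wide neighbourhood, forces $\theta$ to approach 1 as the number of constraints grows.

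The analysis does not bound the number of increases. It also does not cover tests made at iterates that violate $Ax=b$, which may occur in the implementations of [1] and [3].

## Notes

1. These are the values that we recall from [1]; we have not rechecked them against the published text, and no theorem depends on the attribution. The relaxation in [1] is written for LPs in inequality form, and its dynamic tests are made during the Newton iterations. Theorem 4.1 concerns the rule as stated in Iteration SPU and makes no claim about that implementation.
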